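# Exact replica formulas for matrix-valued geometric Brownian motion and the matrix stochastic heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The replica method starts from integer moments, which usually grow too fast to determine a distribution. We prove a convergent replica formula for stochastic equations with non-commutative matrices. Its input is the integer moments as functions of the noise strength. For every finite-dimensional matrix-valued geometric Brownian motion (GBM), the formula applied to $\mathbb E|\mathrm{Tr}\,U|^{2n}$ gives the law of $|\mathrm{Tr}\,U|$, and hence the free entropy. We next couple GBMs with Hermitian space-time white noise along a ring and use moments without complex conjugates. The formula again converges, but it describes a nonlinear system of positive matrices. This proves that a lattice regularization of the matrix stochastic heat equation on a ring has a continuum limit, in finite-dimensional distributions, for every matrix size and noise strength. The same exchange of models affects the formula of Okuyama and Ohzeki for Pauli noise. For $q_z\ge q>0$, it is the free entropy of a positive-matrix diffusion, and at long times it lies below the true free entropy by an amount of order the time.

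## I. Introduction

A linear stochastic differential equation has closed equations for its integer moments, even when its matrices do not commute. The replica method tries to pass from these moments to the expectation of a logarithm. It was applied in this way to the Kardar-Parisi-Zhang (KPZ) equation [1,2], and the result agrees with the solution obtained by other means [3]. However, the moment problem is indeterminate there [4], and in general the moments of a positive variable do not determine its mean logarithm [5].

Okuyama and Ohzeki [6] brought the method to a $2\times2$ GBM with Pauli noise. They expressed $\mathbb E(\mathrm{Tr}\,U)^n$ through the Lipkin-Meshkov-Glick (LMG) model, applied a Hubbard-Stratonovich transformation, and continued in $n$ under the integral sign. They checked the resulting free entropy numerically up to time $0.25$. The validity of the continuation and the case $q_x\ne q_y$ were left open.

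In this study, we determine what such a calculation computes. We keep the noise strength $v$ as a variable and prove that Laplace transforms extend holomorphically to $\mathrm{Re}\,v>0$, with bounds that justify summing over replicas under an integral sign. With conjugate replicas included, this solves every finite-dimensional GBM. Without them, Hermitian noise leads to a diffusion of positive matrices with the same moments.

Our main result concerns the spatially extended version of this diffusion, the matrix stochastic heat equation of Krajenbrink and Le Doussal [7]. It is a non-commutative analogue of the KPZ equation. Its noise coefficient is not Lipschitz on the cone of positive matrices, and we know of no rigorous construction for matrix size $N\ge2$. We obtain its continuum limit on a ring from its moments.

The summation argument belongs to the Nevanlinna-Sokal theory [8]. Borel summation has been used for a zero-dimensional disordered model [9] and for small-time expansions of some stochastic equations [10]. The link between heat kernels on matrix groups and random transpositions is known [11]. The main work here is a bound at complex $v$ that is uniform in the lattice spacing. We obtain it from a feedback control, suggested by the variational formula of Ref. [12] and the complex cones of Ref. [13].

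Section II states the results, and Sec. III treats the sum over replicas. Section IV solves the finite-dimensional GBM. Sections V and VI treat the ring. Section VII returns to the Pauli model, and Sec. VIII concludes.

## II. Models and main results

### A. Replica formula

Let $Y_v\ge0$ be random variables indexed by $v>0$. Suppose that $m_n(v)=\mathbb EY_v^n$ extends to an entire function of $v$ and that, for some $K\geq1$,

$$|m_n(v)|\le K^n\qquad(|v|\le1/n,\ n\geq1).\tag{1}$$

Define $w=w(v)>0$ and functions $M_n$ by

$$\frac1v=w+w^{22/23},\qquad m_n(v)=w\int_0^\infty e^{-wt}M_n(t)\,dt .\tag{2}$$

This plays the role of the Hubbard-Stratonovich transformation. We show in Sec. III that $M_n$ exists and that $|M_n(t)|\le2(Ke^t)^n$. We say that the *replica formula* holds if, for all $u,v>0$,

$$\mathbb E\,e^{-uY_v}=w\int_0^\infty dt\,e^{-wt}\sum_{n=0}^\infty\frac{(-u)^n}{n!}M_n(t),\tag{3}$$

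where the sum converges absolutely and its value is absolutely integrable against $e^{-wt}$. This determines the law of $Y_v$. In particular,

$$\mathbb E\log Y_v=\int_0^\infty\left(e^{-u}-\mathbb Ee^{-uY_v}\right)\frac{du}u\in[-\infty,\infty).$$

### B. GBM with arbitrary matrices

Let $K_0,\dots,K_d$ be complex $N\times N$ matrices, and consider the Stratonovich equation

$$dU=K_0U\,dt+\sqrt v\sum_{\alpha=1}^dK_\alpha U\circ dW_\alpha,\qquad U(0)=1.\tag{4}$$

Let $\mathbf K_\alpha$ be the sum of $n$ copies of $K_\alpha$ and $n$ copies of its entrywise conjugate, each acting on one factor of $(\mathbb C^N)^{\otimes2n}$.

**Theorem 1.** *For every $T>0$, the replica formula holds for $Y_v=|\mathrm{Tr}\,U(T)|^2$, with*

$$m_n(v)=\mathrm{Tr}\exp\Big[T\Big(\mathbf K_0+\frac v2\sum_{\alpha=1}^d\mathbf K_\alpha^2\Big)\Big].\tag{5}$$

*It also holds with $w=1/v$, in which case $M_n$ is the ordinary Borel transform of $m_n$.*

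For Pauli noise with any $q_x,q_y,q_z$, Eq. (5) is the partition function of an LMG model with two species of spins.

### C. GBMs coupled along a ring

Let $E_\alpha$ be an orthonormal basis of the Hermitian $N\times N$ matrices. Put $\Xi=\sum_\alpha E_\alpha\xi_\alpha$, where the $\xi_\alpha$ are independent space-time white noises on a ring of length $L$. Let $\mu$ be a finite measure on the ring with positive semidefinite matrix values. The linear Itô equation

$$\partial_t\mathcal U=\tfrac12\partial_x^2\mathcal U+\sqrt v\,\Xi\,\mathcal U,\qquad\mathcal U(0)=\mu,\tag{6}$$

is solved by its Wiener chaos expansion. Its replica Hamiltonian is Yang's delta gas [14], $-\frac12\sum_i\partial_i^2-v\sum_{i<j}\delta(x_i-x_j)\mathsf S_{ij}$, where $\mathsf S_{ij}$ exchanges two spins. Up to normalization, the matrix stochastic heat equation [7] is

$$\partial_t\mathcal Z=\tfrac12\partial_x^2\mathcal Z+\sqrt v\,\mathcal Z^{1/2}\,\Xi\,\mathcal Z^{1/2}.\tag{7}$$

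For $N=1$, both are the usual stochastic heat equation.

We regularize Eq. (7) on the sites $\epsilon\mathbb Z/L\mathbb Z$, where $L/\epsilon$ is an integer. Let $p(j)\propto e^{-\varkappa j^2}$ be the law on $\mathbb Z$ with $\varkappa$ chosen to give variance one, and put $(PZ)_x=\sum_jp(j)Z_{x+j\epsilon}$. At each multiple of $\epsilon^2$, called an *averaging time*, we replace $Z$ by $PZ$. Between these times,

$$dZ_x=\sqrt v\,Z_x^{1/2}\,dW_x\,Z_x^{1/2},\qquad W_x(t)=\epsilon^{-1}\,\Xi\big([0,t]\times[x,x+\epsilon)\big).\tag{8}$$

Just before the averaging at time zero, $Z_x=\epsilon1+\epsilon^{-1}\mu([x,x+\epsilon))$. The matrices $Z_x$ stay positive definite. We write $Z^\epsilon(t,x)$ for the value at the preceding site and averaging time.

**Theorem 2.** *Fix $N$, $L$ and $\mu$. For every $v>0$, the finite-dimensional distributions of $Z^\epsilon(t,x)$, $t>0$, converge as $\epsilon\to0$ to those of a positive semidefinite random field $\mathcal Z$. For finitely many points $(t_j,x_j)$ with $t_j>0$ and matrices $C_j\ge0$, the replica formula holds for*

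$$Y_v=\sum_j\mathrm{Tr}\,C_j\mathcal Z(t_j,x_j),\qquad\text{with}\qquad m_n(v)=\mathbb E\Big(\sum_j\mathrm{Tr}\,C_j\,\mathcal U(t_j,x_j)\Big)^n .$$

*Moreover, $\mathbb Ee^{-uY_v}$ extends holomorphically to $\mathrm{Re}\,v>0$.*

### D. Pauli noise

The model of Ref. [6] is

$$dU=h\sigma^zU\,dt+\big(\sqrt q\,\sigma^x dW_x+\sqrt q\,\sigma^y dW_y+\sqrt{q_z}\,\sigma^z dW_z\big)\circ U,\qquad U(0)=1.$$

For $q_z\ge q$, Sec. IV A of that paper gives the free entropy at time $\beta$ as

$$F_{\rm rep}=\mathbb E\,\frac{(e^{2y-2r}-1)\log(1+e^{2r-2y})+(e^{2y}-e^{-2r})\log(1+e^{2r+2y})}{2(e^{2y}-1)}.\tag{9}$$

Here $y\sim\mathcal N(\beta h,\beta(q_z-q))$ and $r\sim\mathcal N(\beta q,\beta q)$ are independent, and the value at $y=0$ is defined by continuity. Let $Q$, independent of $y$, solve

$$dQ=\sqrt q\sum_\alpha Q^{1/2}\sigma^\alpha Q^{1/2}dW_\alpha+\tfrac32qQ\,dt,\qquad Q(0)=1.$$

**Theorem 3.** *Let $q_z\ge q>0$ and $h\in\mathbb R$. Then $F_{\rm rep}=\mathbb E\log\mathrm{Tr}\big(e^{y\sigma^z}Q(\beta)\big)$. There is $c>0$ such that $\mathbb E\log|\mathrm{Tr}\,U(\beta)|\ge F_{\rm rep}+c\beta$ for all large $\beta$.*

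Thus Eq. (9) is not the free entropy of the GBM, for any branch of the logarithm.

## III. Summation over the replica number

Throughout, $\chi=\mathrm{Re}\,v/|v|$, and $c,C$ are positive constants that may change from line to line.

**Proposition 4.** *Assume Eq. (1) and fix $u>0$. Let $F$ be holomorphic on $\mathrm{Re}\,v>0$, and suppose that*

$$\log|F(v)|\le C\chi^{-21}\quad(|v|\le1),\tag{10}$$

$$\Big|F(v)-\sum_{n<k}\frac{(-u)^n}{n!}m_n(v)\Big|\le\frac{u^km_k(v)}{k!}\quad(v>0,\ k\ge1).\tag{11}$$

*Then $F$ equals the right-hand side of Eq. (3).*

By Taylor's theorem, Eq. (11) holds for $F=\mathbb Ee^{-uY_v}$.

*Proof.* For $\mathrm{Re}\,w>0$, Eq. (2) gives $\mathrm{Re}\,v>0$ and $|v|\le1/|w|$. The Schwarz lemma gives $|m_n(v)-m_n(0)|\le2K^nn|v|$ for $|v|\le1/n$. Hence

$$M_n(t)=m_n(0)+\frac1{2\pi i}\int_{\mathrm{Re}\,w=w_0}e^{wt}\,\big(m_n(v)-m_n(0)\big)\frac{dw}w$$

converges, is independent of $w_0>0$, and satisfies Eq. (2). The choice $w_0=n$ gives $|M_n(t)|\le2(Ke^t)^n$.

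We next show that $F$ is bounded on every half-plane $\mathrm{Re}\,w\ge w_0>0$. Fix a small $v$ with $\arg v\ge0$, the other case being symmetric. Put $k=\lfloor1/(2|v|)\rfloor$, and let $D$ be the difference inside the modulus in Eq. (11). Consider the region

$$|v|/2\le|v'|\le2|v|,\qquad0\le\arg v'\le\arccos(\chi/2).$$

There $\log|D|\le C\chi^{-21}$, and on the real side $|D|\le(uK)^k/k!\le e^{-k}$. In the coordinate $\log v'$ the region is a rectangle, and its real side has harmonic measure at least $c\chi$ from $v$. Therefore

$$\log|D(v)|\le C\chi^{-21}-c\chi k .$$

It follows that $|F(v)|\le1+e^{uK}$ when $\chi^{22}\ge C|v|$. For $|w|\ge1$, Eq. (2) gives $\chi\ge c|w|^{-1/23}$, so this condition holds for large $|w|$. The rest of the half-plane is compact.

By the Paley-Wiener theorem, $F=w\int_0^\infty e^{-wt}\tilde M(t)\,dt$, where $e^{-w_0t}\tilde M\in L^2$ for every $w_0>0$. Let $M$ be the sum in Eq. (3), and fix $\tau>0$. For real $w\to\infty$, use Eq. (11) with $k=\lfloor w/2\rfloor$. The bound on $M_n$ shows that restricting the integrals in Eq. (2) to $[0,\tau]$ costs $O(e^{-w\tau/2})$ in total. Completing the sum over $n$ costs $O(C^k/k!)$. Thus

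$$\int_0^\tau e^{-wt}(M-\tilde M)\,dt=O(e^{-w\tau/2}).$$

The entire function $\int_0^{\tau/2}e^{w(\tau/2-t)}(M-\tilde M)\,dt$ has exponential type. It is bounded on the positive axis and on the left half-plane. By the Phragmén-Lindelöf theorem it is constant, and it vanishes as $w\to-\infty$. Hence $M=\tilde M$ almost everywhere on $[0,\tau/2]$, for every $\tau$. ∎

If $F$ is bounded on every region $\mathrm{Re}(1/v)\ge w_0>0$, the same proof works with $w=1/v$.

## IV. Exact solution for arbitrary matrices

We prove Theorem 1. Itô's formula for $U^{\otimes n}\otimes\bar U^{\otimes n}$ gives Eq. (5). Since $\|\mathbf K_\alpha\|\le Cn$, Eq. (1) holds.

We use a weighted energy estimate in the manner of Davies [15]. Let $\mathcal H$ be the $L^2$ space of $GL(N,\mathbb C)$ for Haar measure multiplied by $e^{-2\omega}$, where $\omega=b\log(\|U\|^2+\|U^{-1}\|^2)$ with the Hilbert-Schmidt norm and $b$ large. Let $\partial_\alpha$ generate $U\mapsto e^{xK_\alpha}U$. This derivative is antisymmetric for Haar measure, and $\partial_\alpha\omega$ is bounded.

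For $\mathrm{Re}\,v>0$, define $\varphi_s=e^{sv\partial_\alpha^2/2}\varphi$ by integrating along this flow against the Gaussian density of variance $sv$. For smooth compactly supported $\varphi$, integration by parts gives

$$\frac d{ds}\|\varphi_s\|^2\le-\mathrm{Re}\,v\,\|\partial_\alpha\varphi_s\|^2+C|v|\,\|\partial_\alpha\varphi_s\|\,\|\varphi_s\|\le C\frac{|v|^2}{\mathrm{Re}\,v}\|\varphi_s\|^2 .$$

Also $\|e^{s\partial_0}\|\le e^{Cs}$. Hence

$$\mathcal V_k=\Big(e^{T\partial_0/k}\prod_{\alpha=1}^de^{Tv\partial_\alpha^2/2k}\Big)^k$$

has norm at most $\exp[C+C/\mathrm{Re}(1/v)]$, uniformly in $k$.

The operator $\mathcal V_k$ commutes with derivatives along right translations. Such derivatives of $f(U)=e^{-u|\mathrm{Tr}\,U|^2}$ grow polynomially, so any fixed number of them lie in $\mathcal H$ when $b$ is large. Sobolev's inequality near the identity gives

$$|\mathcal V_kf(1)|\le C\exp[C/\mathrm{Re}(1/v)] .$$

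The function $\mathcal V_kf(1)$ is holomorphic in $v$. For $v>0$, it converges to $\mathbb Ef(U(T))$ by the central limit theorem for products of independent group elements [16]. By Vitali's theorem, the limit extends to $\mathrm{Re}\,v>0$ with the same bound. Proposition 4 and the remark after it prove Theorem 1. ∎

## V. Mapping into a diffusion of positive matrices

On the lattice, $\int dx$ means $\epsilon\sum_x$, and $|\cdot|$ applied to a set of sites is the corresponding measure.

### A. Backward chain

Let $P_{s,r}(z,y)$ be the kernel of the averagings in $(r,s]$. Given a positive scalar profile $\rho_-$ just before the averaging at time zero, put $\rho_s=P_{s,0}P\rho_-$. The *backward chain* $\gamma$ starts at $\gamma_t=x$ and has transition densities

$$\pi_{s,r}(z,y)=P_{s,r}(z,y)\,\rho_r(y)/\rho_s(z),\qquad r<s.$$

We give it one last step, from $\gamma_0$ to $\gamma_-$, and denote its expectation by $E^x$. After lifting to $\epsilon\mathbb Z$ and conditioning on $\gamma_-$, it is a random walk bridge. Appendix B therefore gives, for bounded times and uniformly in $\rho_-$ and $\epsilon$,

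$$\pi_{s,r}(z,y)\le C\kappa(s,r),\qquad\kappa(s,r)=\min(r,s-r)^{-1/2}.\tag{12}$$

For fixed $0<\theta\le1/2$ and all integers $l\ge0$, a change of variables gives

$$\int_0^s\kappa(s,r)\,r^{\theta-1/2+l\theta}\,dr\le\frac{C\,s^{(l+1)\theta}}{\sqrt{l+1}} .\tag{13}$$

### B. Moments

Since $\sum_\alpha E_\alpha\otimes E_\alpha$ is the exchange operator $\mathsf S$, any factorization $Z=GG'$ satisfies

$$\sum_\alpha GE_\alpha G'\otimes GE_\alpha G'=\mathsf S\,(Z\otimes Z).\tag{14}$$

Thus Eq. (8) and the linear equation $dU_x=\sqrt v\,dW_xU_x$ have the same generator on polynomials in the entries. With the same averaging and initial data, they have the same joint moments.

We pass to the limit in the linear system by its chaos expansion, as in Ref. [17]. Write its observable as $\sum_kv^{k/2}I_k^\epsilon$. For one observation point $(t,x)$, the kernel of $I_k^\epsilon$ has $N^{2k}$ components. Each is bounded by a constant times the density of $(\gamma_{s_1},\dots,\gamma_{s_k})$ for the profile $\mathrm{Tr}\,Z(0-)$.

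By Eq. (12), this density is at most $C^k\prod_j\kappa(s_{j+1},s_j)$, with $s_{k+1}=t$. Equation (13) with $\theta=1/2$ then gives

$$\|I_k^\epsilon\|_2\le C^{k+1}(k!)^{-1/4}.$$

The kernels are also bounded in $L^{5/2}$, because $\kappa^{3/2}$ is integrable. The local central limit theorem gives convergence almost everywhere to the kernels of Eq. (6), and hence convergence in $L^2$.

Hypercontractivity gives $\|I_k^\epsilon\|_n\le Cn^{k/2}\|I_k^\epsilon\|_2$, and likewise for differences. It follows that the lattice moments converge to the functions $m_n(v)$ of Theorem 2. These are entire in $\sqrt v$ and even by symmetry of the noise, so they are entire in $v$. The same bound proves Eq. (1).

## VI. Continuum limit on the ring

Let $F^\epsilon(v)=\mathbb E\exp[-u\sum_j\mathrm{Tr}\,C_jZ^\epsilon(t_j,x_j)]$.

**Proposition 5.** *The function $F^\epsilon$ extends holomorphically to $\mathrm{Re}\,v>0$. For each $v_0$, there is $C$ such that*

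$$\log|F^\epsilon(v)|\le C\chi^{-21}+o(1)\qquad(|v|\le v_0),$$

*where $o(1)\to0$ as $\epsilon\to0$, locally uniformly in $\mathrm{Re}\,v>0$.*

This implies Theorem 2. By Montel's theorem, every sequence $F^\epsilon$ has a convergent subsequence. Its limit satisfies Eq. (10), and it satisfies Eq. (11) by Sec. V B. Proposition 4 identifies the limit, so the whole family converges. Bounded first moments give tightness, and the Laplace transforms for all $C_j\ge0$ determine the joint law. The moments pass to the limit by uniform integrability.

The rest of this section proves Proposition 5. Constants denoted $C_v$ may depend on $v$, locally uniformly. All other constants are independent of $\epsilon$ and of $v$ with $|v|\le v_0$.

### A. Continuation at fixed lattice spacing

Write $Z=A+iB$ with $A,B$ Hermitian, and define the convex cones

$$\mathcal T(\theta)=\{Z:\ A>0,\ -\theta A<B<\theta A\}.$$

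Let $\mathcal D=\sum Z_{il}Z_{kj}\partial_{ij}\partial_{kl}$. By Eq. (14), the generator of Eq. (8) at one site is $v\mathcal D/2\epsilon$. Both $\mathcal D$ and the cones are invariant under the *congruences* $Z\mapsto GZG^*$.

**Lemma 6.** *Let $f$ be holomorphic on $\mathcal T(1)$, with $|f|\le1$. For $0<s\le1$, the function $f_s=e^{sv\mathcal D/2}f$ extends holomorphically to $Z\in\mathcal T(1)$ and $\mathrm{Re}\,v>0$, and $|f_s|\le e^{C_v/s}$. There is $c_N>0$ such that, on $\mathcal T(c_N\chi)$, we have $|f_s|\le C_v$ and $f_s\to f$ uniformly as $s\to0$.*

The proof is in Appendix A. Let $T$ be the last observation time on the lattice. For real $v$, let $\Psi(t,Z)$ be the conditional expectation of the factors of $F^\epsilon$ that remain after time $t$. Averaging preserves the cones, and each factor has modulus at most one on them. Applying Lemma 6 at each site, with $s\le\epsilon$, continues $\Psi$ and $F^\epsilon$ to complex $v$. When all sites lie in $\mathcal T(c_N\chi)$,

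$$\log|\Psi|\le C_v\epsilon^{-4}.\tag{15}$$

Between averaging times, $\partial_t\Psi+(v/2\epsilon)\sum_x\mathcal D_x\Psi=0$, by analytic continuation from real $v$ and positive $Z$.

### B. Feedback control

Put $g=\sqrt v=g_1+ig_2$ and $\tau=g_2/g_1$. Then $1-\tau^2\ge\chi$ and $g_1^2\ge|v|/2$. Choose $\Theta=c\chi\le1$ so that $|g|\Theta\le c_N\chi/2$. At each site define

$$R=|g|^{-1}A^{-1/2}BA^{-1/2},\qquad\delta=\Theta-\|R\|,\qquad S=(1+i|g|R)^{1/2},$$

where $\|R\|$ is the operator norm. Keeping the averaging and the initial data, we run the complex process

$$dZ_x=g\,A^{1/2}S\,\big[dW_x+(a_x+ib_x)\,dt\big]\,SA^{1/2},\tag{16}$$

with Hermitian controls $a,b$ to be chosen.

By Eq. (14) and the equation for $\Psi$, Itô's formula has the form $d\Psi=\langle\mathsf p,\,dW+(a+ib)dt\rangle$. Here $\langle\cdot,\cdot\rangle$ is the bilinear pairing $\int dx\,\mathrm{Tr}$. We write $|\cdot|_2$ for the corresponding $L^2$ norm, and take real and imaginary parts in the basis $E_\alpha$. Put

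$$\Lambda=\tfrac12\log(1+|\Psi|^2),\qquad\zeta=\frac{\bar\Psi\,\mathsf p}{1+|\Psi|^2}.$$

The drift of $\Lambda$ is

$$\langle\mathrm{Re}\,\zeta,a\rangle-\langle\mathrm{Im}\,\zeta,b\rangle+\frac{|\mathsf p|_2^2}{2(1+|\Psi|^2)}-|\mathrm{Re}\,\zeta|_2^2 .$$

The third term is at least $|\zeta|_2^2/2$. We choose $a=\mathrm{Re}\,\zeta$. The drift is then at least $(|a|_2^2-|b|_2^2)/2$, whatever $b$ is.

We use $b$ to cancel the imaginary forcing of $a$ and to repel $R$ from $\pm\Theta$:

$$b=-\tau a-k/g_1,\qquad k=\frac{|g|\,\phi(R)}{1+|v|R^2},\qquad\phi(r)=\frac2{(\Theta-r)^4}-\frac2{(\Theta+r)^4}.$$

Young's inequality gives

$$\tfrac12\big(|b|_2^2-|a|_2^2\big)\le\frac3\chi|\phi(R)|_2^2-\frac\chi4|a|_2^2.\tag{17}$$

Let $\mathsf T$ be the first time some $\delta_x$ reaches $\delta_0=\epsilon^{2/5}$, or $T$ if this does not occur. Until then, $\phi(R)$ is bounded, and $a$ is bounded by Cauchy's estimate after a congruence to $A=1$. The coefficients are locally Lipschitz. The processes $\log\mathrm{Tr}A$ and $\log\det A$ have bounded coefficients between averagings, so Eq. (16) has a solution up to $\mathsf T$.

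Averaging does not change $\Lambda$, and passing an observation time can only increase it. Define

$$\mathcal A=\mathbb E\int_0^{\mathsf T}|a|_2^2\,dt,\qquad\mathcal K=\mathbb E\int_0^{\mathsf T}|\phi(R)|_2^2\,dt .$$

Both are finite. Equations (15) and (17) give

$$\log|F^\epsilon|\le\tfrac12\log2+C_v\epsilon^{-4}\,\mathbb P(\mathsf T<T)+\frac3\chi\mathcal K-\frac\chi4\mathcal A.\tag{18}$$

The point of this choice is that the uncontrolled forcing is an infinitesimal congruence. We have $g(a+ib)=V-ik$, where $V=|v|a/g_1+\tau k$ is Hermitian. Work in an eigenbasis of $R$, and let $s_j$ be the eigenvalues of $S$. Direct substitution shows that

$$X_{jl}=\frac{|s_j|}{|s_l|}\,\frac{V_{jl}}{2\cos(\arg s_j-\arg s_l)}+\frac{|g|}2(kR)_{jl}$$

satisfies

$$S(V-ik)S=XS^2+S^2X^*-i|g|\phi(R).\tag{19}$$

Moreover, $\|X\|\le C(\|a\|+\|\phi(R)\|)$. The terms containing $X$ do not change the spectrum of $R$.

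### C. Probability of reaching the barrier

At one site, put $\mathsf V=\mathrm{Tr}\cosh(\nu R)$ with $\nu=\epsilon^{-1/2}$. This function is invariant under congruences, so $X$ does not contribute to its drift. The noise contributes at most $C_v\nu^2\epsilon^{-1}\mathsf V$.

The repulsion contributes $-\nu\,\mathrm{Tr}[\phi(R)\sinh\nu R]\le0$. When $\delta\le3\delta_0$, this is at most $-c\nu\delta_0^{-4}\mathsf V$. For small $\epsilon$, the drift of $\mathsf V$ is therefore at most

$$-c\,\epsilon^{-21/10}\mathsf V+\epsilon^{-3}e^{\nu(\Theta-3\delta_0)} .$$

Consider an interval of length $\epsilon^2$ between averagings that starts with $\delta\ge2\delta_0$. Note that $\nu\delta_0=\epsilon^{-1/10}$. By optional stopping, the probability of reaching $\delta_0$ is $O(e^{-c\epsilon^{-1/10}})$. By Gronwall's and Markov's inequalities, the same bound holds for completing the interval and ending with $\delta<2\delta_0$.

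Averaging does not decrease $\min_x\delta_x$, by convexity of the cones. A union bound over $O(\epsilon^{-3})$ sites and intervals shows that the second term in Eq. (18) is $o(1)$.

### D. Time spent near the barrier

Put $J=C(\|a\|+\Theta^{-1/2}\|\phi(R)\|)$, with $C$ large enough for Eq. (22) below.

**Lemma 7.** *Let $\epsilon^{2/5}\le\lambda\le\Theta/2$ and $\ell=\lambda^5$. For $t\le T$,*

$$\mathbb E\Big[\big|\{x:\delta_x(t)<\lambda/(20N)\}\big|;\ t<\mathsf T\Big]\le C\lambda^{10}+C\lambda^{19/5}\,\mathbb E\int_{(t-2\ell)_+}^{t\wedge\mathsf T}\!ds\int J^2dx .$$

*Proof.* Choose an averaging time between $t-2\ell$ and $t-\ell$, or the initial time if $t<\ell$. Condition on the past at that time, assume it precedes $\mathsf T$, and rename it zero. Let $A_-$ be the field just before this averaging, and put $\rho_s=P_{s,0}PA_-$.

For a vector $\psi\ne0$, write $A^\psi=\langle\psi,A\psi\rangle$, and similarly for other matrices. The scalar profile $\rho^\psi$ defines a backward chain from $(t,x)$.

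*Step 1: a weight that serves all $\psi$.* Lift to $\epsilon\mathbb Z$. Let $i=\lfloor r/\epsilon^2\rfloor+1$ and $j=\lfloor t/\epsilon^2\rfloor+1$. For fixed $(r,z)$, the positive matrices

$$\mathsf m(y)=p^{*i}\big((z-y)/\epsilon\big)\,\rho_r(z)^{-1/2}A_-(y)\,\rho_r(z)^{-1/2}$$

sum to one. Define the Hermitian matrix

$$\mathsf X(r,z)=\sum_y\Big(\frac ji\,z-\frac{j-i}i\,y\Big)\mathsf m(y).$$

It does not depend on $x$ or $\psi$, and $\mathsf X(r,z+L)=\mathsf X(r,z)+L$. Let $d_x(r,z)$ be the distance modulo $L$ from $x$ to its spectrum.

For real $\varphi$, Kadison's inequality states that $(\sum\varphi\,\mathsf m)^2\le\sum\varphi^2\mathsf m$. Evaluating it on $\rho_r(z)^{1/2}\psi$ gives

$$d_x(r,z)^2\le\frac{j^2}{i^2}\,E^x\Big[\Big(\gamma_r-\gamma_--\frac ij(x-\gamma_-)\Big)^2\ \Big|\ \gamma_r=z\Big].$$

We have $j\epsilon^2\le3\ell$ and $i\epsilon^2\ge r$. Jensen's inequality and Appendix B bound the $L^n$ norm of $d_x(r,\gamma_r)$ by $C\sqrt n\,\ell/\sqrt r$. Thus the weight

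$$\omega_x(r,z)=r^{12/25}\big(1+\sqrt r\,d_x(r,z)/\ell\big)^{-24/25}$$

satisfies, for every $\psi$,

$$\big(E^x\,\omega_x(r,\gamma_r)^{-n}\big)^{1/n}\le Cn^{12/25}r^{-12/25}.\tag{20}$$

Since $\mathsf X$ has $N$ eigenvalues and $\epsilon^2\le\ell$, we also have

$$\int\omega_x(r,z)\,dx\le Cr^{12/25}\big(\epsilon+(\ell/\sqrt r)^{24/25}\big)\le C\ell^{24/25}.$$

Call $x$ *disturbed* if $\int_0^{t\wedge\mathsf T}dr\int J^2\omega_x\,dz\ge\lambda$. By Markov's inequality, the disturbed set has measure at most $C\lambda^{19/5}\iint J^2$. It remains to show, for each $x$, that

$$\mathbb P\big(t<\mathsf T,\ x\text{ undisturbed},\ \delta_x(t)<\lambda/(20N)\big)\le C\lambda^{10}.\tag{21}$$

*Step 2: scalar equations.* Fix $x$. Switch off the noise and drift, and set $J=0$, at $\mathsf T$ or when $\iint J^2\omega_x$ reaches $\lambda$, whichever comes first. This changes nothing on the event in Eq. (21).

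Fix $\psi$ and a sign, and put $H=(\Theta A\mp B/|g|)^\psi$. Then $0\le H\le2A^\psi$. The noise coefficients of $A^\psi$ and $H$ are bounded by $CA^\psi$. For $|r|<\Theta$,

$$\phi(r)\ge\frac{\lambda-(\Theta-r)}\ell-|\phi(r)|\sqrt{\frac{\Theta-r}\Theta},$$

as one checks for $r<0$, for $0\le r<\Theta-\lambda$, and for $r\ge\Theta-\lambda$. Equation (19) and the Cauchy-Schwarz inequality now give, before switching off,

$$|\text{drift of }A^\psi|\le JA^\psi,\qquad\text{drift of }H\ge\frac{\lambda A^\psi-H}\ell-J\sqrt{A^\psi H}.\tag{22}$$

*Step 3: moments.* Put $f=A^\psi/\rho^\psi$ and $\eta=H/\rho^\psi$. We claim that, for every $n\ge2$,

$$\sup_{s\le t}\ \mathbb E\,E^xf(s,\gamma_s)^n\le C_n.\tag{23}$$

In mild form, $f(s,z)-1$ is the integral of the noise and drift terms against $\pi_{s,r}(z,y)$. The square of the drift term is at most $\lambda\iint\pi^2f^2/\omega_x$. For the noise term, use the Burkholder-Davis-Gundy inequality and $\omega_x\le1$. With Minkowski's inequality and Eq. (12), the function $G=(\mathbb Ef^n)^{2/n}$ satisfies

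$$G\le C_n+C_n\mathcal JG,\qquad\mathcal JG(s,z)=\int_0^s\kappa(s,r)\,E^x\Big[\frac G{\omega_x}(r,\gamma_r)\ \Big|\ \gamma_s=z\Big]dr .$$

At fixed $\epsilon$ the function $G$ is bounded, so we may iterate. By the Markov property, $\mathcal J^l1$ involves a product of $l$ factors $1/\omega_x$ along one chain. Apply Hölder's inequality with Eq. (20), and then Eq. (13) with $\theta=1/50$. The $L^n$ norm of $\mathcal J^l1(s,\gamma_s)$ is at most

$$\frac{C_n^l\,l^{12l/25}}{\sqrt{l!}}\le\frac{(eC_n)^l}{(l!)^{1/50}} .$$

These bounds are summable against any exponential in $l$. This proves Eq. (23).

*Step 4: return from the barrier.* Write $\pi=\pi_{t,s}(x,\cdot)$, and put

$$\bar f(s)=\int\pi f\,dz,\qquad\bar\eta(s)=\int\pi\eta\,dz .$$

These are continuous in $s$. They end at $f(t,x)$ and $\eta(t,x)$, and $\bar f(0)=1$. By Eqs. (12) and (23), the suprema of their martingale parts are $O(\ell^{1/4})=O(\lambda^{5/4})$ in every $L^n$. The total drift of $\bar f$ is bounded by $(\lambda\iint\pi^2f^2/\omega_x)^{1/2}$, which is $O(\lambda^{1/2})$ in every $L^n$.

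On any interval where $\bar\eta\le\lambda$, Hölder's inequality and $\eta\le2f$ give

$$\iint\pi J\sqrt{f\eta}\le\Big(\lambda\iint\frac{\pi^2f\eta}{\omega_x}\Big)^{1/2}\le C\lambda^{39/40}\,\Gamma^{1/2},$$

where

$$\Gamma=\int_0^t\kappa(t,s)\Big(\int\pi f^{21}\omega_x^{-20}\,dz\Big)^{1/20}ds .$$

By Eqs. (13), (20) and (23), $\Gamma$ is $O(\ell^{1/50})=O(\lambda^{1/10})$ in every $L^n$. The last bound is thus $O(\lambda^{41/40})$.

Consequently, outside an event of probability $C_n\lambda^n$, for any $n$, the following hold:

- $1/2\le\bar f\le2$ throughout;
- the martingale part of $\bar\eta$ stays within $\lambda/100$ of zero;
- $\iint\pi J\sqrt{f\eta}\le\lambda/100$ on every interval where $\bar\eta\le\lambda$.

Assume these statements, and that nothing has been switched off. While $\bar\eta\le\lambda/4$, the first term in the drift bound (22) contributes at least $\lambda/(4\ell)$ per unit time. If $\bar\eta$ is ever at least $\lambda/4$, start from the last such time. Otherwise $t\ge\ell$, because $\bar\eta=\Theta$ at the original initial time, and we start from zero. In both cases,

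$$\eta(t,x)\ge\frac\lambda4-\frac{3\lambda}{100}\ge\frac\lambda5,\qquad f(t,x)\le2.\tag{24}$$

*Step 5: all directions.* Make a congruence so that $\rho_t(x)=1$. Apply Eq. (24), for both signs, to an orthonormal basis and to a $\lambda/(80N)$-net of the unit sphere. There are $O(\lambda^{-2N})$ such vectors, so the total exceptional probability is $O(\lambda^{10})$.

The basis gives $A\le2N$, so $\Theta A\mp B/|g|$ has norm at most $4N$. The net then gives

$$\Theta A\mp B/|g|\ \ge\ \frac\lambda{10}\ \ge\ \frac\lambda{20N}A .$$

This proves Eq. (21). ∎

### E. Completion of the proof

We have $\|\phi(R)\|\le2\delta^{-4}$, and $\delta>\epsilon^{2/5}$ before $\mathsf T$. Fix $\lambda_*\le\Theta/2$, and decompose according to dyadic values $\lambda\le\lambda_*$. Integrating Lemma 7 over $t$ multiplies its second term by at most $2\ell=2\lambda^5$. Hence

$$\mathcal K\le C\lambda_*^{-8}+C\sum_\lambda\lambda^{-8}\Big[\lambda^{10}+\lambda^{44/5}\Big(\mathcal A+\frac{\mathcal K}\Theta\Big)\Big]\le C\lambda_*^{-8}+C\lambda_*^{4/5}\Big(\mathcal A+\frac{\mathcal K}\Theta\Big).$$

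Take $\lambda_*=c\chi^{5/2}$ with $c$ small. Absorbing the last term gives

$$\mathcal K\le C\chi^{-20}+\frac{\chi^2}{12}\mathcal A .$$

The terms containing $\mathcal A$ cancel in Eq. (18). This proves Proposition 5, and with it Theorem 2. ∎

## VII. Free entropy for Pauli noise

We prove Theorem 3. By symmetry, we may assume $h\ge0$.

### A. Value of the replica expression

The process $Q$ is Brownian motion on hyperbolic three-space. Put $t=q\beta$. We may write $Q(\beta)=e^{r\,\mathbf n\cdot\boldsymbol\sigma}$, where $\mathbf n$ is uniform on the sphere and the independent variable $r\in\mathbb R$ has density $e^{-t/2}(r/t)\sinh r$ relative to $\mathcal N(0,t)$.

Given $r$ and $y$, the trace of $e^{y\sigma^z}Q$ is uniform between $2\cosh(r-y)$ and $2\cosh(r+y)$. Gaussian integration by parts gives

$$\mathbb E\log\mathrm{Tr}(e^{y\sigma^z}Q)=e^{-t/2}\,\mathbb E\,\frac{\varphi(r+y)-\varphi(r-y)}{2\sinh y},\qquad r\sim\mathcal N(0,t),\tag{25}$$

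with $\varphi(x)=\sinh x\,\log(2\cosh x)$.

The integrand of Eq. (9) is $e^{-r}$ times the fraction in Eq. (25), with $\varphi(x)$ replaced by $\varphi(x)+x\sinh x$. The factor $e^{-r}$ changes $\mathcal N(t,t)$ into $e^{-t/2}\mathcal N(0,t)$. The added term is odd in $r$ and has mean zero. This proves the first assertion.

The radial law of $Q$ has $\mathbb E|r|\le t+1$. Therefore

$$F_{\rm rep}\le\log2+\mathbb E|r|+\mathbb E|y|\le(q+h)\beta+O(\sqrt\beta).\tag{26}$$

### B. True growth rate

Let $\psi(t)=U(t)\psi(0)$, with generator $\mathcal L$. The Bloch vector of $\psi$ is an elliptic diffusion on the sphere, with a smooth, positive, axially symmetric invariant density. Its third component $n$ therefore has a positive stationary density $\varrho$ on $[-1,1]$. The generator of $n$ is $\varrho^{-1}\partial_nD\varrho\,\partial_n$, where

$$D(n)=2(1-n^2)\big[qn^2+q_z(1-n^2)\big].$$

Direct differentiation gives $\mathcal L\log|\psi_1|=h+q$ wherever the first component $\psi_1$ is nonzero. Also $|\psi_1|^2=|\psi|^2(1+n)/2$. The stationary mean of the smooth function $\mathcal L\log|\psi|$ is thus

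$$\gamma=h+q-\frac12\Big[\frac{D\varrho}{1+n}\Big]_{-1}^{1}=h+q+2q\varrho(-1)>h+q.\tag{27}$$

Starting from a stationary direction gives $\mathbb E\log\|U(\beta)\|\ge\gamma\beta$.

It remains to compare the trace with the norm. Let $\|X\|=1$, and first take $h=0$. By Hörmander's theorem, $U(1)$ has a smooth density on $SL(2,\mathbb C)$. It is bounded, because a symmetric convolution heat kernel is maximal at the identity.

For $\|G\|\le R$, the map $k\mapsto\mathrm{Tr}(kGX)$ is a linear function on $SU(2)=S^3$ of norm at least $c/R$. Its modulus is below $\varepsilon$ on a set of measure at most $CR\varepsilon$. The ball $\|G\|\le R$ has Haar volume $O(R^4)$, so

$$\mathbb P\big(|\mathrm{Tr}\,U(1)X|\le\varepsilon\big)\le CR^5\varepsilon+C/R\le C\varepsilon^{1/6},$$

on choosing $R=\varepsilon^{-1/6}$. For $h\ne0$, Girsanov's theorem and the Cauchy-Schwarz inequality give the bound $C\varepsilon^{1/12}$.

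Apply this to the last unit of time, with $X=U(\beta-1)/\|U(\beta-1)\|$. We obtain $\mathbb E\log|\mathrm{Tr}\,U(\beta)|\ge\gamma\beta-C$. Equations (26) and (27) complete the proof. ∎

For example, when $h=0$ and $q_z=q$, we have $\varrho=1/2$ and $\gamma=2q$. The replica expression grows at a rate of at most $q$.

## VIII. Conclusions

We have proved a replica formula that converges at every noise strength. With conjugate replicas, it gives the free entropy of any finite-dimensional matrix GBM, including Pauli noise with $q_x\ne q_y$. Without them, Hermitian noise selects a diffusion of positive matrices. This explains the expression of Ref. [6] for $q_z\ge q>0$. On a ring, it also constructs the continuum limit of the lattice matrix stochastic heat equation from the moments of Yang's gas.

The formula uses the moments as functions of $v$, and we make no claim about moments at a single value of $v$. The exponent $22/23$ comes from our estimates, and we do not know whether $w=1/v$ is admissible on the ring. We have not treated the infinite line, nor uniqueness among all weak solutions of Eq. (7).

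## Appendix A: Proof of Lemma 6

On positive matrices, $\mathcal D+N\sum Z_{ij}\partial_{ij}$ is the Laplacian of the metric $\mathrm{Tr}(Z^{-1}dZ)^2$. The heat kernel formula for complex groups [18] gives the kernel of $e^{s\mathcal D/2}$, relative to Riemannian volume, as

$$\mathsf h_s(Z,Z')=\frac{e^{-sN(N^2-1)/24}}{(2\pi s)^{N^2/2}}\prod_{j<k}\frac{(\xi_j-\xi_k)/2}{\sinh[(\xi_j-\xi_k)/2]}\,\exp\Big[-\frac1{2s}\sum_j\Big(\xi_j+\frac{sN}2\Big)^2\Big],$$

where $e^{\xi_j}$ are the eigenvalues of $Z^{-1}Z'$. We continue this formula in $Z$, as in Ref. [19], and replace $s$ by $sv$.

For $Z\in\mathcal T(1)$ and $Z'>0$, we have $|\mathrm{Im}\,\xi_j|<\pi/4$. The kernel is therefore holomorphic, and its product factor is bounded. After a congruence, $Z=e^{i\Phi}$ with $\Phi$ Hermitian and $\|\Phi\|<\pi/4$. Taking the real parts of $\mathrm{Tr}\,Z^{-1}Z'$ and $\mathrm{Tr}\,ZZ'^{-1}$ gives $\max_j|\mathrm{Re}\,\xi_j|\ge\|\log Z'\|-C$. Also,

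$$\mathrm{Re}\,\frac{\xi^2}v\ge\frac1{|v|}\Big(\frac\chi2(\mathrm{Re}\,\xi)^2-\frac3\chi(\mathrm{Im}\,\xi)^2\Big).$$

Volume grows at most exponentially, so

$$\log\int|\mathsf h_{sv}(Z,Z')|\,dZ'\le\frac{C_N}{s|v|\chi}+C_v\log\frac2s .\tag{A1}$$

This proves the first assertion. For positive $Z$, the integral is at most $C_v$, by comparison with $\mathsf h_{s|v|/\chi}$.

Cauchy's estimate on $j$ nested cones, together with congruence invariance, gives $|\mathcal D^jf|\le(C_Nj)^{2j}$ on $\mathcal T(1/2)$. Let $s$ be small, and put $m=\lfloor c/(s|v|)\rfloor$ with $c=c(N)$ small. The Taylor polynomial

$$\mathsf P_s=\sum_{j<m}\frac{(sv\mathcal D/2)^j}{j!}f$$

is bounded by $2$ on $\mathcal T(1/2)$, and it tends uniformly to $f$ there. On positive matrices, Taylor's formula with integral remainder gives $|f_s-\mathsf P_s|\le C_ve^{-m}$. That formula holds for real $v$ by Itô's formula, and for complex $v$ by continuation.

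Now let $Z=Ge^{i\Phi}G^*$ with $0<\|\Phi\|\le c_N\chi$. Apply the three-lines theorem to $(f_s-\mathsf P_s)(Ge^{z\Phi}G^*)$ on the strip $0\le\mathrm{Im}\,z\le0.4/\|\Phi\|$. At $z=i$, the upper line has weight at most $3c_N\chi$. With Eq. (A1), for small $c_N$,

$$\log|f_s(Z)-\mathsf P_s(Z)|\le-\frac m4+C_v\log\frac2s\longrightarrow-\infty .$$

This proves the second assertion. ∎

## Appendix B: Random walk bridges

Let $S_i$ be the walk with step law $p$, conditioned on $S_j=d$. Uniformly in $d$, in $0\le i\le j$, and in the modulus $M$,

$$\mathbb P(S_i\equiv z\bmod M)\le\frac C{\sqrt{1+\min(i,j-i)}}+\frac CM,\qquad\|S_i-id/j\|_n\le C\sqrt{ni}.$$

To see this, tilt $p$ exponentially to a law $p_*$ with mean $d/j$. This leaves the bridge unchanged. Up to integer translations, the tilted laws form a compact family with full support and uniformly Gaussian tails. The uniform local limit theorem gives $\max p_*^{*i}\le C/\sqrt i$ and $p_*^{*j}(d)\ge c/\sqrt j$.

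For $1\le i\le j/2$, the conditioned law of $S_i$ is therefore at most $Cp_*^{*i}$. The law $p_*^{*i}$ is sub-Gaussian with variance parameter $Ci$. It is also log-concave, so a residue class has mass at most $2\max p_*^{*i}+1/M$. This gives both bounds. Time reversal treats $i>j/2$, and the endpoints are immediate. Equation (12) follows with $M=L/\epsilon$, after division by $\epsilon$.

## References

1. P. Calabrese, P. Le Doussal, and A. Rosso, Europhys. Lett. **90**, 20002 (2010).
2. V. Dotsenko, Europhys. Lett. **90**, 20003 (2010).
3. T. Sasamoto and H. Spohn, Phys. Rev. Lett. **104**, 230602 (2010); G. Amir, I. Corwin, and J. Quastel, Commun. Pure Appl. Math. **64**, 466 (2011).
4. A. Borodin and V. Gorin, SIGMA **12**, 102 (2016).
5. T. Tanaka, Interdiscip. Inf. Sci. **13**, 17 (2007).
6. M. Okuyama and M. Ohzeki, arXiv:2006.00201.
7. A. Krajenbrink and P. Le Doussal, arXiv:2410.01764.
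8. A. D. Sokal, J. Math. Phys. **21**, 261 (1980).
9. G. Álvarez, V. Martín-Mayor, and J. J. Ruiz-Lorenzo, arXiv:cond-mat/9910186.
10. S. Albeverio and B. Smii, arXiv:1810.13158.
11. T. Lévy, Adv. Math. **218**, 537 (2008).
12. M. Boué and P. Dupuis, Ann. Probab. **26**, 1641 (1998).
13. H. H. Rugh, Ann. Math. **171**, 1707 (2010).
14. C. N. Yang, Phys. Rev. Lett. **19**, 1312 (1967).
15. E. B. Davies, *Heat Kernels and Spectral Theory* (Cambridge University Press, 1989).
16. D. W. Stroock and S. R. S. Varadhan, Sankhyā A **35**, 277 (1973).
17. T. Alberts, K. Khanin, and J. Quastel, Ann. Probab. **42**, 1212 (2014).
18. R. Gangolli, Acta Math. **121**, 151 (1968).
19. B. Krötz, G. Ólafsson, and R. J. Stanton, Int. Math. Res. Not. **2005**, 1307 (2005).
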